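\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}
\newtheorem{proposition}[theorem]{\indent\sc Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\indent\sc Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ea}{\mathcal{E}_{\alpha}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[$N$-player Dynkin games for semi-Dirichlet forms]{Markov perfect equilibria of $N$-player Dynkin games with strict second-mover advantage for semi-Dirichlet forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
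We study non-zero-sum Dynkin games with any finite number of players. The state is the Hunt process of a regular lower-bounded semi-Dirichlet form, and the discount rate is in the coercive range. We impose a compactness condition, which holds whenever the resolvent has a density. The payoffs are quasi-continuous, are dominated by elements of the form domain, and may depend on who stops. If every player strictly prefers that any other player stop in his place, then there is an equilibrium in Markov randomized stopping times, valid from quasi-every starting point. The equilibrium payoffs belong to the same class as the data. This yields a Markov perfect equilibrium of the $N$-player war of attrition with successive exits, provided that outlasting one more rival strictly raises the prize. The strict preference in the first result cannot be replaced by a weak one: we give a three-player game for reflecting Brownian motion on an interval that has no Markov perfect equilibrium.
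\end{abstract}

\maketitle

\section{Introduction}

In a Dynkin game several players observe a stochastic process, and each of them may end the game. For two players with opposite interests, Zabczyk \cite{Z} solved the game for symmetric Dirichlet forms by a variational inequality with two obstacles \(g\le h\). Ooi and Uemura \cite{OU} obtained the value and a saddle point for semi-Dirichlet forms. The inequality \(g\le h\) says that each player would rather be stopped than stop. In this paper we keep this second-mover advantage, but we allow any number of players with unrelated payoffs. Such games are called wars of attrition.

Non-zero-sum games with two players were treated through quasi-variational inequalities by Bensoussan and Friedman \cite{BF}, and for symmetric Dirichlet forms by Nagai \cite{N}. Equilibria in hitting times need further hypotheses, such as the supermartingale condition of Cattiaux and Lepeltier \cite{CL}. Hamad\`ene and Zhang \cite{HZ} and Hamad\`ene and Hassani \cite{HH} constructed Nash equilibria without such hypotheses, but their strategies are not Markov and need not remain optimal in subgames. D\'ecamps, Gensbittel and Mariotti \cite{DGM} and Christensen and Schultz \cite{CS} proved that Markov perfect equilibria exist in \emph{randomized} stopping times for two players and a one-dimensional diffusion. An example in \cite{DGM} shows that randomization is necessary. For more players there are results on particular models \cite{CO,HL}, and without any order between the payoffs even \(\varepsilon\)-equilibria may fail to exist \cite{LSV}. We know of no general existence theorem for Markov perfect equilibria with three players, even for Brownian motion on an interval.

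We first fix the setting, for which we refer to \cite{O}. Let \(E\) be a locally compact separable metric space, \(m\) a Radon measure with full support, and \((\cdot,\cdot)\) the inner product of \(L^2:=L^2(E;m)\). Let \((\cE,\cF)\) be a regular lower-bounded semi-Dirichlet form on \(L^2\) with lower bound \(\alpha_0\ge0\). As in \cite{OU}, we fix \(\alpha>\alpha_0\). Put \(\Ea:=\cE+\alpha(\cdot,\cdot)\). Then \(\cF\) is a separable Hilbert space for the norm \(\|w\|_\alpha:=\Ea(w,w)^{1/2}\), and there is \(K\ge1\) such that
\[
|\Ea(v,w)|\le K\|v\|_\alpha\|w\|_\alpha,\qquad w\wedge c\in\cF,\qquad \cE(w\wedge c,w-w\wedge c)\ge0
\]
for \(v,w\in\cF\) and \(c\ge0\). Let \(X\) be the associated Hunt process and \(\zeta\) its lifetime. We use quasi-continuous Borel versions of the elements of \(\cF\). Functions vanish at the cemetery point, and discounted quantities vanish at time \(\infty\). Our assumption on the form is the following.
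\begin{itemize}
\item[(C)] Every bounded sequence in \(\cF\) has an \(m\)-a.e.\ convergent subsequence.
\end{itemize}
It holds whenever the resolvent has a density with respect to \(m\) (Proposition \ref{prop:density}). The payoffs are taken from
\[
\cQ:=\{\phi:\ \phi\text{ is quasi-continuous and }|\phi|\le w\text{ q.e.\ for some }w\in\cF\}.
\]

Let \(I:=\{1,\dots,N\}\) be the set of players. A strategy is a stopping time that may also depend on a private random variable, these variables being independent of each other and of \(X\). Given strategies \(\tau_1,\dots,\tau_N\), put \(\tau:=\min_j\tau_j\) and \(D:=\{j:\tau_j=\tau\}\). Player \(i\) wishes to maximize
\[
J^i_x(\tau_1,\dots,\tau_N):=\bE_x\big[e^{-\alpha\tau}h_{iD}(X_\tau)\big].
\]
Here \(h_{iD}\in\cQ\) for every non-empty \(D\subset I\), and \(h_{iD}=g_i\) whenever \(i\in D\). We write \(h_{ij}:=h_{i\{j\}}\), so that \(h_{ii}=g_i\). The game of \cite{OU} corresponds, apart from the rule for ties, to \(g_1=-h_{21}=g\) and \(h_{12}=-g_2=h\).

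A \emph{Markov strategy} is a pair \((S,A)\). The set \(S\subset E\) is the zero set of a quasi-continuous function, with entrance time \(T_S:=\inf\{t\ge0:X_t\in S\}\). The process \(A\) has the form \(A_t=\int_0^tk(X_s)\,dB_s\), where \(B\) is a positive continuous additive functional and \(k\ge0\) is Borel, and \(A_t\) is finite for \(t<T_S\wedge\zeta\). The player draws an exponential variable \(\xi\) of mean one and stops at
\[
T_S\wedge\inf\{t\ge0:A_t>\xi\}.
\]
For one-dimensional diffusions these are the Markov strategies of \cite{DGM}. A profile of Markov strategies is a \emph{Markov perfect equilibrium} if, for every \(x\) outside one properly exceptional set, no player \(i\) can increase \(J^i_x\) by changing to any other strategy, Markov or not.

We now state the main results.

\begin{theorem}\label{thm:main}
Assume {\rm(C)} and
\begin{equation}\label{eq:strict}
g_i<h_{ij}\quad\text{q.e.\ for all }i\ne j.
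\end{equation}
Then there is a Markov perfect equilibrium \((S_i,A^i)_{i\in I}\). Its payoffs \(u_i\) belong to \(\cQ\) and satisfy \(u_i\ge g_i\) q.e. Up to a set of zero capacity, the sets \(S_j\) are disjoint and \(u_i=h_{ij}\) on \(S_j\). The process \(A^i\) increases only while \(X\) is in \(\{u_i=g_i\}\).
\end{theorem}

Since the equilibrium payoffs lie in the class of the data, the theorem can be iterated. Consider the following version under uncertainty of the \(N\)-person war of attrition \cite{HC}. For each non-empty \(P\subset I\) and \(i\in P\), let \(f_i^P\in L^2\) and \(g_i^P\in\cQ\). The game is played in rounds. While the set of remaining players is \(P\), player \(i\in P\) earns \(f_i^P(X_t)\) per unit time. The round ends as soon as some players stop. Each of them receives his prize \(g_i^P\) and leaves, and the others start the next round at the same instant. All payments are discounted at rate \(\alpha\). A Markov profile assigns a Markov strategy to each pair \((P,i)\), to be run from the start of the round with a new exponential variable. A deviating player may use the whole history.

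\begin{theorem}\label{thm:exit}
Assume {\rm(C)} and \(g_i^P<g_i^{P\setminus\{j\}}\) q.e.\ for all \(P\subset I\) and all distinct \(i,j\in P\). Then the game with successive exits has a Markov profile which is a Markov perfect equilibrium for every initial set \(P\) of players.
\end{theorem}

No relation between the functions \(f_i^P\) is required. For two players and a one-dimensional diffusion, \cite{DGM,CS} allow equality in \eqref{eq:strict}, and Theorem \ref{thm:main} does not cover that case. The next theorem shows that with three players equality cannot be allowed.

\begin{theorem}\label{thm:counter}
For reflecting Brownian motion on a compact interval, there is a three-player game with continuous payoffs and \(g_i\le h_{iD}\) for all \(i\) and \(D\) which has no Markov perfect equilibrium.
\end{theorem}

We prove Theorem \ref{thm:main} by letting the players stop at bounded rates and then removing the bound. Two difficulties arise. First, the rates may concentrate on many small sets, as in \cite{CM}, and the sets of one player may screen those of another. So one cannot take the limit of each strategy separately. Secondly, when \(N\ge3\), a player's payoff depends on which of two others stops first, and this may oscillate. We show that \eqref{eq:strict} keeps the rates of different players apart in the sense of energy (Lemma \ref{lem:sep}). We then identify the joint limit by a lattice argument which needs neither symmetry nor locality (Lemma \ref{lem:stab} and Proposition \ref{prop:limit}).

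Several tools come from earlier work. Penalization is classical for stopping games, see \cite{BF}. The recovery of a limit measure from the solution of one auxiliary equation is due to Dal Maso and Garroni \cite{DG}, and the link between such limits and randomized stopping times is due to Baxter, Dal Maso and Mosco \cite{BDM}. Spaces like \(\cQ\) go back to Feyel and de La Pradelle \cite{FP}. From \cite{OU} we take the use of convex combinations, and we use their saddle point theorem to pass from local variational inequalities to supermartingales.

Sections \ref{sec:main}, \ref{sec:exit} and \ref{sec:counter} contain the proofs of the three theorems. Section \ref{sec:ex} gives examples.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Preliminaries}
Fix a strictly positive \(f\in L^2\), and write \(\wto\) for weak convergence in \(\cF\). For \(\eta\in\cF\) put
\[
\cF[\eta]:=\{\psi\in\cF:|\psi|\le k\eta^+\text{ for some constant }k\}.
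\]
The Markov property of the form gives, for \(v,w\in\cF\) and \(c\ge0\),
\begin{equation}\label{eq:markov}
\Ea(v,w)\le0\ \text{ if }v\wedge w=0,\qquad \|(w-c)^+\|_\alpha^2\le\Ea(w,(w-c)^+).
\end{equation}
In particular \(\|w^+\|_\alpha\le K\|w\|_\alpha\). A bounded sequence in \(\cF\) that converges a.e.\ converges weakly to the same limit. Hence (C) yields
\begin{equation}\label{eq:lattice}
w_n\wto w\quad\Longrightarrow\quad w_n^+\wto w^+\ \text{ and }\ (f,|w_n-w|)\to0.
\end{equation}

We call \(\pi\in\cF\) an \(\alpha\)-potential if \(\Ea(\pi,\psi)\ge0\) for all \(0\le\psi\in\cF\). We use the following known facts. For (F1) and (F2), see \cite[Chapters 2--4]{O} and \cite{F}. Fact (F3) is part of \cite[Theorem 1.2]{OU}.

\begin{itemize}
\item[(F1)] An a.e.\ inequality between quasi-continuous functions holds q.e. A convergent sequence in \(\cF\) has a quasi-uniformly convergent subsequence. An open set \(O\) of finite capacity has an \(\alpha\)-potential \(\pi_O\) with \(\pi_O\ge1\) q.e.\ on \(O\) and \(\|\pi_O\|_\alpha^2\le\operatorname{Cap}(O)\). Every set of zero capacity is contained in a properly exceptional set.
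\item[(F2)] Let \(\pi\) be an \(\alpha\)-potential. Then \(e^{-\alpha t}\pi(X_t)\) is a non-negative right-continuous \(\bP_x\)-supermartingale for q.e.\ \(x\). There is a Radon measure \(\nu\), charging no set of zero capacity, with \(\Ea(\pi,\psi)=\int\psi\,d\nu\) for all \(\psi\in\cF\). There is a positive continuous additive functional \(B\) such that, for bounded Borel \(b\), the function \(U_b(x):=\bE_x\int_0^\infty e^{-\alpha t}b(X_t)\,dB_t\) is a quasi-continuous element of \(\cF\) and \(\Ea(U_b,\psi)=\int\psi b\,d\nu\) for all \(\psi\in\cF\).
\item[(F3)] Let \(g\le v\le h\) be elements of \(\cF\) such that \(\Ea(v,u-v)\ge0\) for all \(u\in\cF\) with \(g\le u\le h\). Put \(\hat\tau:=\inf\{t\ge0:v(X_t)=h(X_t)\}\). Then, for q.e.\ \(x\) and all stopping times \(\sigma\),
\[
\bE_x\big[e^{-\alpha\hat\tau}h(X_{\hat\tau})\mathbf 1_{\{\hat\tau\le\sigma\}}+e^{-\alpha\sigma}g(X_\sigma)\mathbf 1_{\{\sigma<\hat\tau\}}\big]\le v(x).
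\]
\end{itemize}

For \(\phi\in\cQ\), let \(\|\phi\|_c\) be the infimum of \(\|\pi\|_\alpha\) over the \(\alpha\)-potentials \(\pi\ge|\phi|\).

\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item \(\cQ\) is a separable Banach space, the inclusions \(\cF\subset\cQ\subset L^2\) are continuous, and \(C_c(E)\cap\cF\) is dense in \(\cQ\).
\item If \(\gamma\in\cF\) is positive q.e., then \(\cF[\gamma]\) is dense in \(\cQ\).
\item Every \(\phi\in\cQ\) is the q.e.\ limit of a sequence in \(\cF\) lying below \(\phi\), and of one lying above \(\phi\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The solution \(\pi\) of the variational inequality with the single lower obstacle \(w\in\cF\) is an \(\alpha\)-potential with \(\|\pi\|_\alpha^2\le\Ea(\pi,w)\). Thus \(\|\phi\|_c\le K\|w\|_\alpha\) whenever \(|\phi|\le w\), and the inclusions are continuous. If \(|\phi_k|\le\pi_k\) and \(\sum_k\|\pi_k\|_\alpha<\infty\), then \(\sum_k\phi_k\) converges quasi-uniformly and in \(\|\cdot\|_c\). Hence \(\cQ\) is complete.

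Let \(|\phi|\le w\), and let \(w'\in C_c(E)\cap\cF\) be close to \(w\) in \(\cF\). Truncating \(\phi\) at \(\pm|w'|\) changes it by at most \(|w-w'|\), so we may assume \(|\phi|\le|w'|\). Take an open set \(O\) of small capacity off which \(\phi\) is continuous. By Tietze's theorem, regularity and another truncation, for each \(\delta>0\) there is \(\psi\in C_c(E)\cap\cF\) with \(|\psi|\le|w'|\) and \(|\psi-\phi|\le\delta\) off \(O\). If \(U\) is a relatively compact open set containing the support of \(w'\), then \(|\psi-\phi|\le\delta\pi_U+2\|w'\|_\infty\pi_O\). This proves density, and separability follows.

(ii) Let \(\psi\in C_c(E)\cap\cF\), and take an open set \(O\) of small capacity off which \(\gamma\) is continuous and positive. For large \(k\), truncating \(\psi\) at \(\pm k\gamma\) changes it by at most \(\|\psi\|_\infty\pi_O\).

(iii) Take \(\psi_k\in\cF\) with \(|\phi-\psi_k|\le\pi_k\) and \(\sum_k\|\pi_k\|_\alpha<\infty\), and use \(\psi_k\pm\pi_k\).
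\end{proof}

Write \(Y^\phi_t:=e^{-\alpha t}\phi(X_t)\). We call a process \(Y\) a \emph{supermartingale in} a set \(O\) if \(Y_{t\wedge\rho'}-Y_{t\wedge\rho}\) is a supermartingale whenever \(\rho\le\rho'\) are stopping times with \(X_t\in O\) for \(\rho\le t<\rho'\). Martingales and local (super)martingales in \(O\) are defined in the same way.

\begin{lemma}\label{lem:paths}
The following hold under \(\bP_x\) for q.e.\ \(x\).
\begin{enumerate}
\item If \(\sum_k\|\phi_k-\phi\|_c<\infty\), then \(Y^{\phi_k}\to Y^\phi\) uniformly a.s., and \(\sup_\rho\bE_x|Y^{\phi_k}_\rho-Y^\phi_\rho|\to0\), the supremum being over all stopping times.
\item For \(\phi\in\cQ\), the process \(Y^\phi\) is right-continuous and of class {\rm(D)}. If \(\rho_n\uparrow\rho\le\infty\) are stopping times, then \(Y^\phi_{\rho_n}\to Y^\phi_\rho\) a.s.
\item Let \(w,\eta\in\cF\), let \(\nu\) and \(B\) be as in {\rm(F2)}, and let \(b\) be bounded and Borel. If \(\Ea(w,\psi)\ge\int\psi b\,d\nu\) for all \(0\le\psi\in\cF[\eta]\), then \(Y^w_t+\int_0^te^{-\alpha s}b(X_s)\,dB_s\) is a supermartingale in \(\{\eta>0\}\).
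\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have \(|\phi_k-\phi|\le\pi_k\) with \(\sum_k\pi_k(x)<\infty\) for q.e.\ \(x\). Apply optional sampling and the maximal inequality to \(Y^{\pi_k}\). Statement (ii) holds for \(\phi\in C_c(E)\) since \(X\) is a Hunt process, and it extends to \(\cQ\) by (i).

In (iii) we may subtract \(U_b\) from \(w\) and assume \(b=0\). Then (F3) applies to \(g=v=w\) and \(h=w+\eta^+\), and \(\hat\tau\) is the exit time from \(\{\eta>0\}\). It gives \(\bE_x[Y^w_{t\wedge\hat\tau}]\le w(x)\) for all \(t\) and all \(x\) outside a properly exceptional set. The claim follows from the strong Markov property and optional sampling.
\end{proof}

The next lemma passes to the limit in an inequality that holds only on a moving set.

\begin{lemma}\label{lem:stab}
Let \(w_n\wto w\), and let \(\Lambda\) be a continuous linear functional on \(\cF\). If \(\Ea(w_n,\psi)\le\Lambda(\psi)\) for all \(n\) and \(0\le\psi\in\cF[w_n]\), then \(\Ea(w,\psi)\le\Lambda(\psi)\) for all \(0\le\psi\in\cF[w]\).
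\end{lemma}

\begin{proof}
We may assume \(0\le\psi\le w^+\). Put \(z_n:=w-w_n\) and \(\psi_n:=\psi\wedge z_n^+\). By \eqref{eq:lattice}, \(\psi_n\wto0\) and \((z_n-\psi)^+\wto0\). Since \(0\le\psi-\psi_n\le w_n^+\),
\[
\Ea(w_n,\psi)\le\Lambda(\psi-\psi_n)+\Ea(w,\psi_n)-\Ea(z_n,\psi_n).
\]
Now \(z_n=\psi_n+(z_n-\psi)^+-z_n^-\), where \(z_n^-\wedge\psi_n=0\) and \((z_n-\psi)^+\wedge(\psi-\psi_n)=0\). So \eqref{eq:markov} gives
\[
\Ea(z_n,\psi_n)\ge\Ea((z_n-\psi)^+,\psi_n)\ge\Ea((z_n-\psi)^+,\psi)\to0.
\]
Letting \(n\to\infty\) completes the proof.
\end{proof}

\subsection{The penalized games}
Let \(a=(a_j)_{j\in I}\) be bounded non-negative measurable functions, and let \(\phi=(\phi_j)\in\cQ^N\). By the Lax--Milgram theorem there is a unique \(w=H^a\phi\in\cF\) such that
\begin{equation}\label{eq:H}
\Ea(w,\psi)=\sum_j\big(a_j(\phi_j-w),\psi\big)\qquad(\psi\in\cF).
\end{equation}
It represents the value of receiving \(\phi_j\) if player \(j\) stops first, when each player \(j\) stops at rate \(a_j(X_t)\). Suppose that \(|\phi_j|\le\pi\) for all \(j\), where \(\pi\) is an \(\alpha\)-potential or a constant. Testing with \((\pm w-\pi)^+\) and using \eqref{eq:markov}, we get \(|w|\le\pi\). Hence
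\begin{equation}\label{eq:max}
\|H^a\phi\|_c\le\sum_j\|\phi_j\|_c,\qquad \|H^a\phi\|_\infty\le\max_j\|\phi_j\|_\infty.
\end{equation}
Put \(\mathbf h_i:=(h_{ij})_{j\in I}\in\cQ^N\).

\begin{lemma}\label{lem:pen}
For each \(n\ge1\) there are \(u_i^n\in\cF\) and \(a^n=(a_i^n)\) such that
\[
u_i^n=H^{a^n}\mathbf h_i,\qquad a_i^n=n\big(1\wedge(g_i-u_i^n)^+\big)\qquad(i\in I).
\]
\end{lemma}

\begin{proof}
The two formulas define a map \(u\mapsto a\mapsto(H^a\mathbf h_i)_i\) from \(\cF^N\) into a closed ball of \(\cF^N\), because \(0\le a_j\le n\). This ball is compact and metrizable in the weak topology. If a sequence of \(u\)'s converges weakly, then by (C) the corresponding rates converge boundedly a.e.\ along subsequences, and we can pass to the limit in \eqref{eq:H}. So the map is weakly continuous on the ball, and the Schauder--Tychonoff theorem applies.
\end{proof}

Write \(H^n:=H^{a^n}\). By \eqref{eq:strict} we can fix \(\underline h_i\in\cQ\) with \(g_i<\underline h_i\) q.e.\ and \(\underline h_i\le h_{ij}\) for all \(j\ne i\). Let \(y\in\cF\) satisfy \(y\le\underline h_i\), and test the equation of \(u_i^n\) with \(z:=(y-u_i^n)^+\). On \(\{z>0\}\) we have \(h_{ij}-u_i^n\ge z\) for \(j\ne i\). So \eqref{eq:markov} gives
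\begin{equation}\label{eq:key}
\|z\|_\alpha^2+\sum_{j\ne i}(a_j^nz,z)+\big(a_i^n(g_i-u_i^n),z\big)\le\Ea(y,z)\le K^2\|y\|_\alpha^2.
\end{equation}
All terms on the left are non-negative. The first inequality therefore gives \(\|z\|_\alpha\le K\|y\|_\alpha\), which yields the second.

\begin{lemma}\label{lem:sep}
Let \(i\in I\) and \(y\in\cQ\) with \(y\le\underline h_i\). There are non-negative \(\eta,\chi^n\in\cF\) with the following properties.
\begin{enumerate}
\item \(\{\eta>0\}=\{y>g_i\}\) q.e., and \(\eta\le\chi^n\) a.e.\ on \(\{a_i^n>0\}\).
\item \(\|\chi^n\|_\alpha^2+\sum_{j\ne i}(a_j^n\chi^n,\chi^n)\) is bounded in \(n\).
\item \(\|\chi^n\|_\alpha\to0\) along any subsequence for which \((y-u_i^n)^+\to0\) a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:Q}, take \(y_k\le y\) and \(\bar g_k\ge g_i\) in \(\cF\) which converge q.e.\ to \(y\) and \(g_i\). Choose \(c_k>0\) with \(\sum_kc_k(\|y_k\|_\alpha+\|\bar g_k\|_\alpha)<\infty\), and put
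\[
\eta:=\sum_kc_k(y_k-\bar g_k)^+,\qquad \chi^n:=\sum_kc_k(y_k-u_i^n)^+.
\]
Then (i) holds because \(u_i^n<g_i\) on \(\{a_i^n>0\}\). Statement (ii) follows from \eqref{eq:key} and the triangle inequality. In the situation of (iii), \((y_k-u_i^n)^+\wto0\) for each \(k\). The first inequality in \eqref{eq:key} makes this convergence strong, and we sum over \(k\) by dominated convergence.
\end{proof}

Let \(\eta_i^\circ\) and \(\chi_i^{\circ,n}\) be given by Lemma \ref{lem:sep} for \(y=\underline h_i\). Put \(\gamma:=1\wedge\min_i\eta_i^\circ\). Then \(\gamma\in\cF\) and \(\gamma>0\) q.e.

\begin{lemma}\label{lem:energy}
Let \(\phi\in\cF[\gamma]^N\) and \(w_n:=H^n\phi\). Then
\[
\sup_n\Big(\|w_n\|_\alpha^2+\sum_j\int a_j^n(w_n-\phi_j)^2\,dm\Big)<\infty.
\]
\end{lemma}

\begin{proof}
Choose \(k\) with \(|\phi_j|\le k\gamma\) for all \(j\). Let \(v_n\) be the sum over \(j\) of the truncations of \(\phi_j\) at \(\pm k\chi_j^{\circ,n}\). On \(\{a_j^n>0\}\) the \(j\)-th truncation equals \(\phi_j\), so there \(|v_n-\phi_j|\le k\sum_{l\ne j}\chi_l^{\circ,n}\). By Lemma \ref{lem:sep}(ii), the asserted bound holds with \(v_n\) in place of \(w_n\). Testing \eqref{eq:H} with \(w_n-v_n\) gives
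\[
\|w_n\|_\alpha^2+\sum_j\int a_j^n(w_n-\phi_j)^2\,dm=\Ea(w_n,v_n)+\sum_j\int a_j^n(w_n-\phi_j)(v_n-\phi_j)\,dm.
\]
Now apply the sector condition and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The limit of the stopping rates}
Let \(p_n\in\cF\) solve
\[
\cE^n(p_n,\psi):=\Ea(p_n,\psi)+\sum_j(a_j^np_n,\psi)=(f,\psi)\qquad(\psi\in\cF).
\]
The \(p_n\) are non-negative and bounded in \(\cF\). We pass to a subsequence with \(p_n\wto p\ge0\). If \(G_\alpha\) denotes the resolvent, then \(G_\alpha f-p\) is an \(\alpha\)-potential, being a weak limit of such. Let \(\nu\) and \(B\) correspond to it by (F2), so that
\begin{equation}\label{eq:nu}
\Ea(p,\psi)=(f,\psi)-\int\psi\,d\nu\qquad(\psi\in\cF).
\end{equation}

By Lemmas \ref{lem:Q} and \ref{lem:energy} and a diagonal argument, we may assume that \(H^n\phi\) converges weakly in \(\cF\) for all \(\phi\) in a countable subset of \(\cF[\gamma]^N\) that is dense in \(\cQ^N\). By \eqref{eq:max} and \eqref{eq:lattice}, there is then a bounded linear operator \(H:\cQ^N\to\cQ\) such that
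\begin{equation}\label{eq:conv}
H^n\phi\to H\phi\ \text{ weakly in }\cQ\text{ and strongly in }L^1(fm)\qquad(\phi\in\cQ^N).
\end{equation}
Moreover, \(H\phi\in\cF\) and \(H^n\phi\wto H\phi\) for every \(\phi\in\cF[\gamma]^N\).

\begin{proposition}\label{prop:limit}
There are Borel functions \(k_j\), vanishing on \(\{p=0\}\) and satisfying \(0\le k_j\le1/p\), and sets \(S_j\) that partition \(\{p=0\}\) up to zero capacity, with the following properties.
\begin{enumerate}
\item For \(\phi\in\cF[\gamma]^N\), \(\varepsilon>0\) and \(\psi\in\cF[(p-\varepsilon)^+]\),
\[
\Ea(H\phi,\psi)=\sum_j\int\psi\,(\phi_j-H\phi)\,k_j\,d\nu.
\]
\item For \(\phi\in\cQ^N\), we have \(H\phi=\phi_j\) q.e.\ on \(S_j\).
\end{enumerate}
\end{proposition}

\begin{proof}
We start with a remark. If \(\eta\in\cF\) and \(b\) is bounded and Borel, then
\begin{equation}\label{eq:test}
\int\psi b\,d\nu\le0\ \text{ for all }0\le\psi\in\cF[\eta]\quad\Longrightarrow\quad b\le0\ \ \nu\text{-a.e.\ on }\{\eta>0\}.
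\end{equation}
Indeed, take \(\psi=v\wedge k\eta^+\) with \(0\le v\in C_c(E)\cap\cF\), let \(k\to\infty\), and use regularity.

(i) Put \(w_n:=H^n\phi\), \(w:=H\phi\) and \(\bar\phi:=\max_j\phi_j\). For \(c\in\mathbb R\) and \(0\le\psi\in\cF[w_n+cp_n-\bar\phi]\),
\[
\Ea(w_n+cp_n,\psi)=c(f,\psi)+\sum_j\big(a_j^n(\phi_j-w_n-cp_n),\psi\big)\le c(f,\psi).
\]
Apply Lemma \ref{lem:stab} to \(w_n+cp_n-\bar\phi\) with \(\Lambda:=c(f,\cdot)-\Ea(\bar\phi,\cdot)\), and use \eqref{eq:nu}. This gives
\begin{equation}\label{eq:c}
\Ea(w,\psi)\le c\int\psi\,d\nu\qquad\text{for }0\le\psi\in\cF[w+cp-\bar\phi].
\end{equation}
The same holds for \(-\phi\). The functions \(w\) and \(\phi_j\) are bounded, so for large \(c\) we obtain \(|\Ea(w,\psi)|\le c\int|\psi|\,d\nu\) on \(\cF[(p-\varepsilon)^+]\). By the Hahn--Banach theorem, \(\Ea(w,\psi)=\int\psi b\,d\nu\) on this space for some bounded \(b\). By \eqref{eq:test}, \(b\) is unique \(\nu\)-a.e.\ on \(\{p>\varepsilon\}\). Letting \(\varepsilon\) decrease to \(0\), we get one function \(b\) on \(\{p>0\}\), which depends linearly on \(\phi\).

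Put \(\Theta\phi:=w+pb\). Using \eqref{eq:c} and \eqref{eq:test} for all rational \(c\), and for both \(\phi\) and \(-\phi\), we find
\[
\min_j\phi_j\le\Theta\phi\le\max_j\phi_j\qquad\nu\text{-a.e.\ on }\{p>0\}.
\]
Let \(\mathbf e_j\) be the unit vectors of \(\mathbb R^N\), and put \(\theta_j:=\Theta(\gamma\mathbf e_j)/\gamma\in[0,1]\). By linearity, for all rational \(c_1,\dots,c_N\),
\[
\Big|\Theta\phi-\sum_jc_j\gamma\theta_j\Big|\le\max_j|\phi_j-c_j\gamma|\qquad\nu\text{-a.e.\ on }\{p>0\}.
\]
At each point we let \(c_j\) tend to \(\phi_j/\gamma\), and we get \(\Theta\phi=\sum_j\theta_j\phi_j\). The choice \(\phi=(\gamma,\dots,\gamma)\) gives \(\sum_j\theta_j=1\). Thus (i) holds with \(k_j:=\theta_j/p\) on \(\{p>0\}\).

(ii) We first show that
\begin{equation}\label{eq:vanish}
0\le z_n\wto z,\quad\sup_n\cE^n(z_n,z_n)<\infty\quad\Longrightarrow\quad z=0\ \text{ q.e.\ on }\{p=0\}.
\end{equation}
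The forms \(\cE^n\) satisfy \eqref{eq:markov} and the sector condition with constant \(K\). For \(\psi:=(z_n-kp_n)^+\) we therefore have
\[
\cE^n(\psi,\psi)+k(f,\psi)\le\cE^n(z_n,\psi)\le K^2\cE^n(z_n,z_n).
\]
Let \(n\to\infty\) and put \(\psi_k:=(z-kp)^+\). Then \(\|\psi_k\|_\alpha^2+k(f,\psi_k)\) is bounded in \(k\), so \(\psi_k\wto0\). Suitable convex combinations of the \(\psi_k\) converge to \(0\) strongly and q.e. They all equal \(z\) on \(\{p=0\}\), which proves \eqref{eq:vanish}.

Now put \(\lambda_n:=H^n(\gamma,2\gamma,\dots,N\gamma)\), let \(\lambda\) be its weak limit, and define
\[
S_j:=\{p=0\}\cap\{\lambda=j\gamma\}.
\]
These sets are disjoint q.e. For \(\phi\in\cF[\gamma]^N\), Lemma \ref{lem:energy} allows us to apply \eqref{eq:vanish} to
\[
z_n:=\min_j\big(|\lambda_n-j\gamma|+|H^n\phi-\phi_j|\big).
\]
Hence at q.e.\ point of \(\{p=0\}\) there is an index \(j\) for which both \(\lambda=j\gamma\) and \(H\phi=\phi_j\). So the \(S_j\) cover \(\{p=0\}\) q.e., and (ii) holds on \(\cF[\gamma]^N\). It extends to \(\cQ^N\) by density.
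\end{proof}

Define \(u_i:=H\mathbf h_i\in\cQ\). By \eqref{eq:conv} we may assume that \(u_i^n\to u_i\) a.e. By Proposition \ref{prop:limit}(ii),
\begin{equation}\label{eq:bdry}
u_i=h_{ij}\quad\text{q.e.\ on }S_j\qquad(i,j\in I).
\end{equation}
Let \(\eta_i\) and \(\chi_i^n\) be given by Lemma \ref{lem:sep} for \(y=u_i\wedge\underline h_i\). Then \(\{\eta_i>0\}=\{u_i>g_i\}\) q.e.\ and \(\|\chi_i^n\|_\alpha\to0\). We pass to a last subsequence, along which \(\sum_n\|\chi_i^n\|_\alpha<\infty\) for all \(i\).

\begin{proposition}\label{prop:system}
For every \(i\in I\) the following hold.
\begin{enumerate}
\item \(u_i\ge g_i\) q.e.
\item \(k_i=0\) \(\nu\)-a.e.\ on \(\{\eta_i>0\}\).
\item There are \(\omega_{il}\in\cF\), \(l\ge1\), such that the sets \(W_{il}:=\{\omega_{il}>0\}\) increase q.e.\ to \(\bigcap_{j\ne i}\{\eta_j>0\}\), and \(Y^{u_i}\) is a \(\bP_x\)-supermartingale in each \(W_{il}\) for q.e.\ \(x\).
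\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have \(a_i^n\to\infty\) a.e.\ on \(\{u_i<g_i\}\). Fatou's lemma applied to the third term of \eqref{eq:key} shows that \(m(\{u_i<g_i\wedge y\})=0\) for every \(y\in\cF\) with \(y\le\underline h_i\). Let \(y\) tend to \(\underline h_i\) as in Lemma \ref{lem:Q}(iii).

(ii) Put \(v:=\gamma\wedge\eta_i\). Since \(v\le\chi_i^n\) on \(\{a_i^n>0\}\), we have \(H^n(v\mathbf e_i)=H^n((v\wedge\chi_i^n)\mathbf e_i)\). This tends to \(0\) by \eqref{eq:max}, so \(H(v\mathbf e_i)=0\). Proposition \ref{prop:limit}(i) now gives \(vk_i=0\) \(\nu\)-a.e.

(iii) Put
\[
r_l:=\sum_{n\ge l}\sum_j\chi_j^n,\qquad \omega_{il}:=\Big(\gamma\wedge\min_{j\ne i}\eta_j\Big)-r_l.
\]
Since \(r_l\downarrow0\) q.e., the sets \(W_{il}\) increase as asserted. For \(n\ge l\) and \(j\ne i\), we have \(\eta_j>\chi_j^n\) on \(W_{il}\), and so \(a_j^n=0\) a.e.\ there. Hence, for \(0\le\psi\in\cF[\omega_{il}]\),
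\[
\Ea(u_i^n,\psi)=\big(a_i^n(g_i-u_i^n),\psi\big)\ge0.
\]
By Lemma \ref{lem:paths}(iii), \(Y^{u_i^n}\) is a supermartingale in \(W_{il}\). By \eqref{eq:conv} and Mazur's lemma, convex combinations of the \(u_i^n\) with \(n\ge l\) converge to \(u_i\) in \(\cQ\). Lemma \ref{lem:paths}(i) completes the proof.
\end{proof}

\subsection{Verification}
By \eqref{eq:bdry} and \eqref{eq:strict}, q.e.\ on \(S_i\) we have \(\eta_i=0\) and \(\eta_j>0\) for all \(j\ne i\). After changes on negligible sets we may therefore assume that
\[
S_j=\{x\in E:p(x)+\eta_j(x)=0\},\qquad k_j=0\ \text{ on }\{\eta_j>0\}.
\]
Define
\[
T_j:=T_{S_j},\qquad A^j_t:=\int_0^tk_j(X_s)\,dB_s.
\]
Only countably many q.e.\ statements are used below. We put all their exceptional sets into one properly exceptional set, and we take \(x\) outside it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1. Each \((S_j,A^j)\) is a Markov strategy.}
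Let \(\rho_l\) be the first time at which \((p+\eta_j)(X_t)\le1/l\). Since \(k_j\le1/(p+\eta_j)\), we have \(A^j_{t\wedge\rho_l}\le lB_t\). By Lemma \ref{lem:paths}(ii), \(\rho_l\uparrow T_j\wedge\zeta\). So \(A^j\) is finite before \(T_j\wedge\zeta\). It is also continuous on \([0,T_j]\) as a map into \([0,\infty]\).

\emph{Step 2. A local martingale.}
For \(\varepsilon>0\) and \(\phi\in\cQ^N\) put
\[
M^\phi_t:=Y^{H\phi}_t+\sum_j\int_0^t\mathbf 1_{\{p>\varepsilon\}}(X_s)\,Y_s^{\phi_j-H\phi}\,dA^j_s.
\]
If \(\phi\in\cF[\gamma]^N\), this is a martingale in \(\{p>\varepsilon\}\), by Proposition \ref{prop:limit}(i) and Lemma \ref{lem:paths}(iii) applied to \(\pm H\phi\). Approximate \(\mathbf h_i\) by such \(\phi\) with summable errors, and stop all processes when \(B\) reaches a fixed level. Since \(k_j\le1/\varepsilon\) on \(\{p>\varepsilon\}\), Lemma \ref{lem:paths}(i) and the time change by \(B\) show that the stopped processes converge in \(L^1(\bP_x)\) at every stopping time. Thus \(M^{\mathbf h_i}\) is a local martingale in \(\{p>\varepsilon\}\). Its term with \(j=i\) vanishes, because \(A^i\) increases only where \(u_i=g_i\).

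\emph{Step 3. Gluing.}
Fix \(i\), and let \(L\) be \(I\) or \(I\setminus\{i\}\). Put \(A^L:=\sum_{j\in L}A^j\) and \(T^L:=\zeta\wedge\min_{j\in L}T_j\). For \(t\le T^L\) put
\[
Z^L_t:=e^{-A^L_t}Y^{u_i}_t+\sum_{j\in L}\int_0^te^{-A^L_s}Y^{h_{ij}}_s\,dA^j_s,
\]
and keep \(Z^L\) constant afterwards. Let \(\pi\) be an \(\alpha\)-potential dominating all \(|h_{ij}|\). The time change by \(A^L\) shows that the last sum has expected total variation at most \(\pi(x)\). By Lemma \ref{lem:paths}(ii), \(Z^L\) is therefore of class (D), and it is a.s.\ continuous along increasing sequences of stopping times.

By Step 2 and integration by parts, \(Z^L\) is a local martingale in each set \(\{p>1/l\}\). Now let \(L=I\setminus\{i\}\). The process \(A^L\) does not increase while \(X\) is in \(W_{il}\), so \(Z^L\) is a supermartingale in \(W_{il}\) by Proposition \ref{prop:system}(iii). Before time \(T^L\), the process \(X\) stays in \(\{p>0\}\cup S_i\). This set is covered q.e.\ by the countable family \(\mathcal O\) of all sets \(\{p>1/l\}\) and \(W_{il}\). We claim that
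\begin{equation}\label{eq:super}
\bE_x\big[Z^L_\sigma\big]\le u_i(x)\qquad\text{for every stopping time }\sigma\le T^L.
\end{equation}

Consider the stopping times \(\rho\le\sigma\) with \(\bE_x[Z^L_\rho]\le u_i(x)\). This family contains \(0\) and is closed under increasing limits. Hence it has an element \(\rho\) that is maximal up to null sets. Suppose that \(\bP_x(\rho<\sigma)>0\). Then the event \(\{\rho<\sigma,\ X_\rho\in O\}\) has positive probability for some \(O\in\mathcal O\). On this event let \(\rho'\) be the minimum of \(\sigma\) and the first exit from \(O\) after \(\rho\). Elsewhere let \(\rho':=\rho\). A local supermartingale of class (D) is a supermartingale, so \(\bE_x[Z^L_{\rho'}]\le\bE_x[Z^L_\rho]\). By right-continuity, \(\rho'>\rho\) on the event, contrary to maximality. This proves \eqref{eq:super}.

For \(L=I\) the sets \(\{p>1/l\}\) suffice, and the same argument applies to \(\pm Z^I\). Therefore
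\begin{equation}\label{eq:mart}
\bE_x\big[Z^I_{T^I}\big]=u_i(x).
\end{equation}

\emph{Step 4. The payoffs.}
Let \(\tau_j\) be the stopping time generated by \((S_j,A^j)\). Given \(X\), the \(\tau_j\) are independent, and \(\tau_j>t\) with probability \(e^{-A^j_t}\) for \(t<T_j\). In particular \(\tau_j\) has no atom before \(T_j\). Two of the \(T_j\) cannot be equal and finite, since the \(S_j\) are disjoint. So two of the \(\tau_j\) a.s.\ do not coincide at a finite time. Conditioning on \(X\) and using \eqref{eq:bdry}, we find that the left side of \eqref{eq:mart} is \(J^i_x(\tau_1,\dots,\tau_N)\).

Now let player \(i\) use a stopping time \(\sigma\) of \(X\) instead, and put \(L:=I\setminus\{i\}\). Suppose that nobody has stopped before \(\sigma\wedge T^L\). At that time he receives either \(g_i\le u_i\), or \(h_{ij}=u_i\) at a point of \(S_j\), or \(0=u_i\) at the cemetery. His payoff is therefore at most \(\bE_x[Z^L_{\sigma\wedge T^L}]\), which is at most \(u_i(x)\) by \eqref{eq:super}. For a randomized deviation we condition on his private variable. Hence \((S_j,A^j)_{j\in I}\) is a Markov perfect equilibrium with payoffs \(u_i\). The remaining assertions are \eqref{eq:bdry} and Propositions \ref{prop:limit} and \ref{prop:system}.
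\end{proof}

\begin{remark}
The rule for ties entered only through the inequality \(h_{i\{i,j\}}\le h_{ij}\). Theorem \ref{thm:main} holds for all payoffs at ties that satisfy it, for example when ties are broken by lot.
\end{remark}

\section{Proof of Theorem \ref{thm:exit}}\label{sec:exit}

We construct, by induction on \(|P|\), strategies for the rounds with player set \(P\), together with payoffs \(u_i^P\in\cQ\) satisfying \(u_i^P\ge g_i^P\). Suppose that this has been done for all non-empty proper subsets of \(P\). For \(i\in P\) and non-empty \(D\subset P\setminus\{i\}\), put
\[
g_i:=g_i^P-G_\alpha f_i^P,\qquad h_{iD}:=u_i^{P\setminus D}-G_\alpha f_i^P.
\]
These functions belong to \(\cQ\). They satisfy \eqref{eq:strict}, because
\[
u_i^{P\setminus\{j\}}\ge g_i^{P\setminus\{j\}}>g_i^P\quad\text{q.e.}
\]
Theorem \ref{thm:main}, which includes the case of one player, gives an equilibrium with payoffs \(u_i\). We use its strategies in the rounds with player set \(P\), and we put \(u_i^P:=u_i+G_\alpha f_i^P\). Then \(u_i^P\in\cQ\) and \(u_i^P\ge g_i^P\). There are finitely many sets \(P\), so one properly exceptional set serves for all of them.

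Suppose that player \(i\) deviates, and that the first round ends at time \(\tau\) with the exit of a set \(D\) not containing \(i\). By the strong Markov property and the induction hypothesis, the conditional expectation of his later payments, given the history, is at most \(e^{-\alpha\tau}u_i^{P\setminus D}(X_\tau)\). Moreover,
\[
\bE_x\int_0^\tau e^{-\alpha t}f_i^P(X_t)\,dt=G_\alpha f_i^P(x)-\bE_x\big[e^{-\alpha\tau}G_\alpha f_i^P(X_\tau)\big].
\]
His total payoff is therefore at most
\[
G_\alpha f_i^P(x)+\bE_x\big[e^{-\alpha\tau}h_{iD}(X_\tau)\big]\le u_i^P(x).
\]
Both bounds are equalities if he does not deviate. \qed

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

Let \(E=[-1,1]\) with Lebesgue measure, \(\cF=H^1(-1,1)\), \(\cE(v,w)=\int v'w'\,dx\) and \(\alpha=1\). Then \(X\) is reflecting Brownian motion with generator \(d^2/dx^2\). Condition (C) holds, \(\cQ=C(E)\), and there is no non-empty exceptional set. A Markov strategy is given by a closed set and a Radon measure on its complement, the Revuz measure of \(A\).

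Put \(c_1:=(\sinh1-1)/\sinh2\) and \(c_2:=(\sinh1+1)/\sinh2\). For \(i=1,2\) let
\[
g_i(x):=1-c_i\cosh(x+1),\qquad v_i(x):=g_i(x)+\cosh(x^+)-1.
\]
Then \(g_i''=g_i-1\) and \(g_i'(-1)=0\). We also have \(v_i=g_i\) on \([-1,0]\), \(v_i''=v_i\) on \((0,1)\), \(v_1'(1)=1\) and \(v_2'(1)=-1\). Define
\begin{align*}
h_{12}&:=v_1, & h_{13}=h_{1\{2,3\}}&:=v_1+5(x-0.9)^+,\\
h_{21}&:=v_2, & h_{23}=h_{2\{1,3\}}&:=v_2-5(x-0.9)^+,\\
h_{32}&:=1, & h_{31}=h_{3\{1,2\}}&:=(x-1)/2,\qquad g_3:=x-1.
\end{align*}
For \(i\le2\) and \(i\notin D\), we have \(h_{iD}-g_i\ge\cosh1-3/2>0.04\) on \([0.9,1]\). It follows that \(g_i\le h_{iD}\) everywhere, for all \(i\) and \(D\).

Suppose that \((S_i,A^i)_{i\le3}\) is a Markov perfect equilibrium with payoffs \(u_i\). Put \(\Gamma_i:=\{u_i=g_i\}\). Then \(u_i\ge g_i\) and \(S_i\subset\Gamma_i\). Almost surely, player \(i\) is among the first to stop only at points of \(\Gamma_i\). Otherwise he would gain by restarting his strategy at that moment instead of stopping.

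\emph{Step 1. We have \(\Gamma_3\subset\{1\}\) and \(\Gamma_1\cup\Gamma_2\subset[-1,0.9]\).}
The process \(Y^{g_3}\) is a strict submartingale until \(X\) hits \(1\), and \(h_{3D}>g_3\) on \([-1,1)\) if \(3\notin D\). By waiting for that hitting time, player 3 obtains more than \(g_3(x)\) from every \(x<1\).

For \(i\le2\), consider \(\tilde v_i:=g_i+\cosh(x-0.9)-1\) on \([0.9,1]\). It satisfies \(\tilde v_i''=\tilde v_i\), \(\tilde v_i'(1)<0\), and \(\tilde v_i\le h_{iD}\) if \(i\notin D\). By waiting until \(X\) hits \(0.9\), player \(i\) obtains at least \(\tilde v_i(x)>g_i(x)\) from every \(x>0.9\).

Thus player 3 can end the game only at the point \(1\). Put \(\kappa:=\infty\) if \(1\in S_3\). Otherwise let \(\kappa\) be the mass of his Revuz measure at \(1\).

\emph{Step 2. If \(\kappa\ge2\), then \(\Gamma_1\subset[-1,0]\). If \(\kappa\le2\), then \(\Gamma_2\subset[-1,0]\).}
Start from \(x>0\), and let player \(i\le2\) wait until \(X\) hits \(0\). Let \(\tau\) be the end of the game, and let \(\ell\) be the local time with Revuz measure \(\delta_1\). Player \(i\) receives \(v_i(X_\tau)\) unless player 3 stops at \(1\). For finite \(\kappa\), It\^o's formula shows that his payoff is
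\[
v_i(x)+\big(\kappa(h_{i3}-v_i)(1)-v_i'(1)\big)\,\bE_x\int_0^\tau e^{-t}\,d\ell_t.
\]
The coefficient is \(\kappa/2-1\) for \(i=1\) and \(1-\kappa/2\) for \(i=2\). For \(\kappa=\infty\), player 1 again obtains at least \(v_1(x)\). Since \(v_i(x)>g_i(x)\), the claim follows.

Put \(b:=\sup(\Gamma_1\cup\Gamma_2\cup\{-1\})\).

\emph{Step 3. If \(b>-1\), then \(S_1\cup S_2=[-1,b]\).}
Let \(\{i,j\}=\{1,2\}\) and \(x<c\in\Gamma_i\). By Step 2, either \(c\le0\) or \(\Gamma_j\subset[-1,0]\). In both cases player \(i\) receives \(g_i(X_\tau)\) if the game started at \(x\) ends before \(X\) hits \(c\). Let \(\rho\) be the earlier of these two times. Then
\[
u_i(x)=\bE_x[Y^{g_i}_\rho]=g_i(x)-\bE_x\int_0^\rho e^{-t}\,dt.
\]
Hence \(\rho=0\) a.s., and so \(x\in S_1\cup S_2\). The claim follows since \(S_1\cup S_2\) is closed.

\emph{Step 4. We have \(b\ge0\), and \(b>0\) unless \(\kappa=2\).}
Suppose that \(b\le0\). Nobody stops in \((b,1)\), so \(w_i:=u_i-g_i\) solves \(w_i''=w_i+1\) there for \(i\le2\). We also have \(w_i'(b+)\ge0\). This is clear if \(w_i(b)=0\). Otherwise \(b=-1\) by Step 3, and the boundary condition there makes \(w_i'(-1)\) a non-negative multiple of \(w_i(-1)\). Consequently
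\[
w_i(1)\ge\cosh(1-b)-1,\qquad w_i'(1)\ge\sinh(1-b).
\]
So \(u_i(1)\ge v_i(1)\) and \(u_i'(1)\ge v_i'(1)\), strictly if \(b<0\). This excludes \(\kappa=\infty\), for which \(u_2(1)=h_{23}(1)<v_2(1)\). For finite \(\kappa\), the boundary condition at \(1\) gives
\[
v_i'(1)\le u_i'(1)=\kappa(h_{i3}-u_i)(1)\le\kappa(h_{i3}-v_i)(1).
\]
For \(i=1\) and \(i=2\) this reads \(1\le\kappa/2\) and \(-1\le-\kappa/2\). Hence \(\kappa=2\) and \(b=0\).

\emph{Step 5. Conclusion.}
Start the game at \(1\). It is ended either at \(1\) by player 3, who then receives \(0\), or at \(b\) by the non-empty set \(D:=\{i\le2:b\in S_i\}\).

If \(1\in D\), then \(h_{3D}(b)<0\), and \(u_3(1)\ge0\) forces \(\kappa=\infty\). Step 4 gives \(b>0\), and Step 2 gives \(b\notin S_1\). This is a contradiction.

If \(D=\{2\}\), then player 3 obtains a positive payoff by never stopping. So \(1\notin\Gamma_3\) and \(\kappa=0\). Step 4 gives \(b>0\), and Step 2 gives \(b\notin S_2\). This is again a contradiction. \qed

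\section{Examples}\label{sec:ex}

\subsection{Processes with a resolvent density}

\begin{proposition}\label{prop:density}
If \(G_\beta\) has an integral kernel with respect to \(m\) for every \(\beta>\alpha\), then {\rm(C)} holds.
\end{proposition}

\begin{proof}
It suffices to show that \(w_n\wto0\) implies \((f,|w_n|)\to0\). Let \(\beta>0\) and \(R:=\beta G_{\alpha+\beta}\). Then
\[
\beta\|w_n-Rw_n\|_{L^2}^2=\Ea(Rw_n,w_n-Rw_n)\le K^2\|w_n\|_\alpha^2/4.
\]
So it is enough to prove that \((f,|Rw_n|)\to0\) for each \(\beta\). Let \(r\ge0\) be the kernel of \(R\), and let \(R_k\) have the kernel \(r(x,y)\wedge kf(x)f(y)\). The operator \(R_k\) is Hilbert--Schmidt, so \(R_kw_n\to0\) in \(L^2\). Moreover,
\[
(f,|(R-R_k)w_n|)\le\|(R-R_k)^*f\|_{L^2}\,\|w_n\|_{L^2}.
\]
The first factor tends to \(0\) as \(k\to\infty\), by dominated convergence.
\end{proof}

No bound on the density and no continuity of it are needed. Thus Theorems \ref{thm:main} and \ref{thm:exit} apply, for example, to Brownian motion on Riemannian manifolds and on the Sierpi\'nski gasket.

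\subsection{Diffusions with drift and jump processes}
Let \(E\subset\mathbb R^d\) be open, and let \(m\) be equivalent to Lebesgue measure. By Rellich's theorem, (C) holds whenever \(\cF\) is continuously embedded in \(H^s_{\rm loc}(E)\) for some \(s>0\). With \(s=1\), this covers the non-symmetric diffusions with measurable coefficients in \cite[Section 4.2]{OU}. With \(0<s<1\), it covers non-symmetric jump forms for which \(\|w\|_\alpha^2\) dominates a positive multiple of
\[
\iint_{|x-y|<1}\frac{(w(x)-w(y))^2}{|x-y|^{d+2s}}\,dx\,dy.
\]

\subsection{Exit from a market with several risk factors}
Let \(X\) be a non-degenerate Brownian motion with constant drift on \(\mathbb R^d\), representing the logarithms of \(d\) prices, and let \(\mathcal L\) be its generator. For \(0<\delta\le1\) put \(\varrho(x):=\exp(-\delta\sqrt{1+|x|^2})\) and \(m:=\varrho\,dx\). The closure of \(-(\mathcal Lv,w)\) on \(C_c^\infty(\mathbb R^d)\) is a regular semi-Dirichlet form. Its domain is the weighted space \(H^1(m)\), which contains the constants. Since \(|\mathcal L^*\varrho|\le C\delta\varrho\), its lower bound can be taken of order \(\delta\).

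Hence every discount rate \(\alpha>0\) is admissible for small \(\delta\). Theorem \ref{thm:exit} then gives a Markov perfect equilibrium for any number of firms, with bounded measurable profit rates and bounded continuous exit prizes, provided that each prize strictly increases when a rival leaves.

\end{document}
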